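\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\R}{\mathcal R}
\newcommand{\Go}{G^{\mathrm{obs}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Network-Adjusted GMM with Arbitrary Uncertainty Sets:\\
A Sharp Condition for Normality and Feasible Confidence Bands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
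\maketitle

\begin{abstract}
In spatial autoregressive models, Hoshino (2026) shows that the network-adjusted GMM estimator is asymptotically normal around a pseudo-true value when the penalty is fixed and each unit has a bounded number of uncertain links. Feasible inference is left open. We prove a normal approximation that does not restrict the number of uncertain links, allows dominant units and heteroskedasticity, holds jointly along the penalty path, and comes with a Berry--Esseen bound. What matters is how the uncertain links are distributed across units. For a given distribution, our convergence rate, which can be slower than root-$n$, and our condition for normality are both sharp. When the observed and uncertain links are local, we construct confidence bands for the pseudo-true path that use neither the true network nor the true parameter. The bands can be conservative, and we show that this is unavoidable: the asymptotic variance has no consistent estimator.
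\end{abstract}

\section{Introduction}

Estimates of social interaction effects depend on a network that is rarely measured well. Surveys miss links, geographic cutoffs are chosen by convention, and the strength of a link is seldom recorded. The network-adjusted GMM (NA-GMM) estimator of Hoshino (2026) responds by letting the researcher declare a set of uncertain links, whose weights are then altered, at a quadratic cost, to fit the moment conditions. The recommended use is to plot the estimate against the penalty parameter.

The main result for this estimator is Theorem 4.3 of Hoshino (2026).\footnote{Numbering refers to the July 2026 version. The December 2026 revision adds bias comparisons and continues to describe inference as difficult in practice.} It gives root-$n$ normality around a pseudo-true value in a spatial autoregressive (SAR) model with non-vanishing network errors. It has three limitations. First, each unit may be involved in only a bounded number of uncertain links, a restriction described there as essential. Second, the penalty is fixed, although the object reported is a path. Third, the limiting variance involves the true network, and no confidence interval is given.

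This paper addresses all three. To preview the answer, suppose that no unit is dominant in the true or observed network. Let $u_j$ be the number of units whose link to $j$ is uncertain. Then the estimated path is asymptotically Gaussian, over any range of penalties on which its target is well identified, as soon as
\[
\max_j u_j^2\Big/\sum_j u_j^2\to0 .
\]
This holds even if every link is uncertain. At a fixed penalty, we show for essentially every profile $(u_j)$ that the condition cannot be weakened. We then give a confidence band for the path, under a locality condition on observed objects.

Our analysis draws on three literatures. The first concerns misspecified GMM. Hall and Inoue (2003) observed that sampling error in the weight matrix can determine the convergence rate, and this mechanism is behind our slow rates. The second concerns linear-quadratic forms. The limit theorem of Kelejian and Prucha (2001) was extended to dominant units by Pesaran and Yang (2021) and Lee, Yang and Yu (2023), who treat correctly specified SAR models; see also Jiang et al.\ (2025). Berry--Esseen bounds for quadratic forms are given by Privault and Serafin (2022), among others. We obtain ours, for the nonlinear estimator, from an exchangeable-pair inequality of Zhang (2022).

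The third literature concerns variance estimation under network dependence. Kernel and multiplier methods are due to Kojevnikov, Marmer and Song (2021) and Kojevnikov (2021). Gao and Ding (2023) proposed taking the positive part of the kernel matrix to protect against heterogeneous means. Yap (2026) studies the optimality of this device and shows that quadratic variance estimators are inconsistent under unrestricted means. We use the same device. Our contribution here is to prove validity for the whole NA-GMM path with no assumed rate of decay of dependence, and to prove inconsistency of all variance estimators within the SAR model with IID errors.

\paragraph{Paper Outline.}
Section 2 rescales the NA-GMM criterion so that both ends of the penalty path are covered. Section 3 states the normal approximation and its sharpness. Section 4 treats inference, and Section 5 concludes. All proofs are in the Appendix.

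\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_q$ for the $\ell^q$ norm or the induced matrix norm, $\|\cdot\|_\op$ for the spectral norm, and $\|\cdot\|_{L^q}$ for moment norms. The matrix $|A|$ has entries $|A_{ij}|$, $\succeq$ is the semidefinite order, $e_k$ is the $k$-th coordinate vector, and $\Phi$ is the standard normal distribution function. Positive constants $c,C$ depend only on the dimensions, the parameter set, and the constants in the assumptions, and $x\asymp y$ means $cy\le x\le Cy$. The index $n$ is often suppressed. Outer expectations are used where measurability is in doubt.

\section{NA-GMM in SAR Models}

\subsection{Setup}

The $n$-vector of outcomes satisfies
\[
Y=\alpha_0GY+X\beta_0+\varepsilon,\qquad \theta_0=(\alpha_0,\beta_0^\top)^\top .
\]
The researcher observes $\Go$ in place of $G$. The error $D=G-\Go$ is supported on a known set $\U$ of $m\ge1$ ordered pairs, called the uncertainty set. Its column counts are
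\[
u_j=\#\{i:(i,j)\in\U\},\qquad u=(u_1,\dots,u_n)^\top .
\]
The instrument matrix $Z$ has rows $Z_i^\top$ of fixed dimension; the leading case is $Z=(X,\Go X)$. The matrices $G,\Go,X,Z$ and the GMM weight $\Omega$ are non-random. The parameter $\theta=(\alpha,\beta^\top)^\top$ ranges over a fixed compact set $\Theta$. Put
\[
P=(\pi,\Pi)=\frac1nZ^\top\big(Y,\ (\Go Y,X)\big),\qquad q(\theta)=\pi-\Pi\theta,\qquad
\Lambda=\frac1m\sum_{(i,j)\in\U}Z_iZ_i^\top Y_j^2 .
\]

\subsection{The estimator along the penalty path}

For a penalty $\rho\in(0,\infty)$, NA-GMM minimizes
\begin{equation}\label{eq:orig}
q(\theta)^\top\Big(\Omega^{-1}+\frac{\alpha^2m^2}{\rho n^2}\Lambda\Big)^{-1}q(\theta)
\end{equation}
(Hoshino, 2026, Lemma 2.1 and Section 3). For $\tau\in[0,1]$ and any pair $S=(P,W)$ with $W\succeq0$, define
\[
V(\alpha)=(1-\tau)\Omega^{-1}+\alpha^2W,\qquad
Q_\tau(\theta;S)=\sup_\lambda\{2\lambda^\top q(\theta)-\lambda^\top V(\alpha)\lambda\}.
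\]
This function is lower semicontinuous, and equals $q^\top V^{-1}q$ when $V$ is invertible. For $\rho\in[0,\infty]$, let
\[
\tau_\rho=\frac{m^2}{m^2+\rho n^2},\qquad S_\rho=(P,\tau_\rho\Lambda),\qquad S_\rho^*=\E S_\rho .
\]
Let $\hat\theta_\rho$ and $\theta^*_\rho$ minimize $Q_{\tau_\rho}(\cdot\,;S_\rho)$ and $Q_{\tau_\rho}(\cdot\,;S^*_\rho)$ over $\Theta$. For $0<\rho<\infty$, the criterion \eqref{eq:orig} is $(1-\tau_\rho)Q_{\tau_\rho}(\theta;S_\rho)$. Hence these are exactly Hoshino's estimator and pseudo-true value.

\begin{remark}[The ends of the path]
At $\rho=\infty$ we obtain GMM without adjustment. At $\rho=0$ the criterion is $q^\top\Lambda^{-1}q/\alpha^2$, which is quadratic in $(1/\alpha,\beta/\alpha)$. This is GMM for the reverse regression of $\Go Y$ on $(Y,X)$. It is the limit of the rescaled problem as $\rho\downarrow0$, and differs from the degenerate unpenalized problem.
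\end{remark}

Call $(\tau,S)$ \emph{$c$-regular at $\theta^\circ$} if $\Theta$ contains the ball of radius $c$ about $\theta^\circ$, $V(\alpha^\circ)\succeq cI$, and
\[
Q_\tau(\theta;S)-Q_\tau(\theta^\circ;S)\ge c\|\theta-\theta^\circ\|^2\quad\text{for all }\theta\in\Theta .
\]
The next lemma shows that regularity survives perturbation uniformly in $\tau$, even though the criterion is singular at $(\tau,\alpha)=(1,0)$.

\begin{lemma}[Stability]\label{lem:stab}
Let $C_0^{-1}I\preceq\Omega\preceq C_0I$ and $\|S^\circ\|\le C_0$, and let $(\tau,S^\circ)$ be $c_0$-regular at $\theta^\circ$. There are positive $\epsilon_0,c_1,C_1$, depending only on $c_0,C_0,\Theta$ and the dimensions, and a smooth map $S\mapsto\theta(S)$ on $\{\|S-S^\circ\|\le\epsilon_0\}$ with the following properties. Its first two derivatives are bounded by $C_1$, and $(\tau,S)$ is $c_1$-regular at $\theta(S)$ whenever $W\succeq0$. Its derivative in the direction $\dot S=(\dot\pi,\dot\Pi,\dot W)$ is
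\begin{equation}\label{eq:J}
J[\dot S]=H^{-1}\Big\{\dot\Pi^\top\lambda+\alpha(\lambda^\top\dot W\lambda)e_1+\tilde\Pi^\top V^{-1}\big(\dot\pi-\dot\Pi\theta-\alpha^2\dot W\lambda\big)\Big\},
\end{equation}
where $\theta=\theta(S)$, $V=V(\alpha)$, $\lambda=V^{-1}q(\theta)$, $\tilde\Pi=\Pi+2\alpha W\lambda e_1^\top$, and $H=\tilde\Pi^\top V^{-1}\tilde\Pi-(\lambda^\top W\lambda)e_1e_1^\top$.
\end{lemma}

We write $J_\rho$ for \eqref{eq:J} at $(S^*_\rho,\theta^*_\rho)$ and $\hat J_\rho$ for \eqref{eq:J} at $(S_\rho,\hat\theta_\rho)$.

\section{Asymptotic Properties under Arbitrary Uncertainty Sets}

\subsection{Normal approximation}

Let $\R_n\subset[0,\infty]$ be any nonempty, non-random set of penalties.

\begin{assumption}\label{as:basic}
(i) The $\varepsilon_i$ are independent with mean zero, and $\E|\varepsilon_i|^{4p}\le C_0$ for a fixed $p\in(1,2]$.
(ii) $\|X_i\|,\|Z_i\|,\|\theta_0\|\le C_0$ and $C_0^{-1}I\preceq\Omega\preceq C_0I$.
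(iii) $M=(I-\alpha_0G)^{-1}$ exists, and $\|M\|_\infty,\|\Go\|_\infty\le C_0$.
\end{assumption}

\begin{assumption}[Identification]\label{as:id}
For every $\rho\in\R_n$, $(\tau_\rho,S_\rho^*)$ is $c_0$-regular at $\theta_\rho^*$.
\end{assumption}

Assumption \ref{as:basic} says nothing about $\U$ or about column sums. Part (iii) holds for all row-normalized networks if $|\alpha_0|\le1-c$. Assumption \ref{as:id} is the usual requirement of an interior, well-separated minimum with a nonsingular Hessian and a bounded weight matrix at that minimum.

\begin{remark}[A primitive condition]\label{rem:prim}
Suppose that $\Theta$ contains a ball of radius $c$ about $\theta_0$, that $(\E\Pi)^\top\E\Pi\succeq cI$, and that $(1-\tau_\rho)\Omega^{-1}+\alpha_0^2\tau_\rho\E\Lambda\succeq cI$. Replacing $\E\pi$ by $(\E\Pi)\theta_0$ in $S^*_\rho$ gives a pair that is regular at $\theta_0$, because $Q_\tau\ge\|q\|^2/\|V\|_\op$. By Lemma \ref{lem:stab}, Assumption \ref{as:id} then holds whenever $\|\E q(\theta_0)\|$ is below a fixed positive constant, and $\|\theta^*_\rho-\theta_0\|\le C\|\E q(\theta_0)\|$. If $|\alpha_0|\ge c$ and $\E\Lambda\succeq cI$, this covers $\R_n=[0,\infty]$.
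\end{remark}

Define
\begin{gather*}
w_\rho=\frac{\mathbf 1}{n}+\tau_\rho\frac um,\qquad N=I+|M|+|\Go||M|,\qquad v_\rho=N^\top w_\rho,\\
r_\rho=\|v_\rho\|,\qquad \delta_\rho=\frac{\|v_\rho\|_\infty}{\|v_\rho\|},\qquad \bar\delta_n=\sup_{\rho\in\R_n}\delta_\rho,\qquad \gamma=2-\frac2p\in(0,1].
\end{gather*}
The vector $w_\rho$ gives the weight of each unit in $S_\rho$. The vector $v_\rho$ gives the weight of each shock after it has spread through the network. Let $\mathbb G_\rho$ be the centered Gaussian process with the covariance function of $\rho\mapsto J_\rho[S_\rho-S_\rho^*]$. For a unit vector $a$, let $s_\rho^2=\Var(a^\top\mathbb G_\rho)$.

\begin{theorem}[Normal approximation along the path]\label{thm:main}
Under Assumptions \ref{as:basic} and \ref{as:id}, the following hold for every uncertainty set.
\begin{enumerate}
\item[(i)] $\displaystyle \E\sup_{\rho\in\R_n}r_\rho^{-2}\Big\{\|\hat\theta_\rho-\theta_\rho^*\|^2+\big\|\hat\theta_\rho-\theta_\rho^*-J_\rho[S_\rho-S_\rho^*]\big\|\Big\}\le C$.
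\item[(ii)] For every $\rho\in\R_n$ and every unit vector $a$ with $s_\rho>0$,
\[
\sup_z\Big|\Pr\Big(\frac{a^\top(\hat\theta_\rho-\theta_\rho^*)}{s_\rho}\le z\Big)-\Phi(z)\Big|\le C\,\frac{r_\rho^2}{s_\rho^2}\,\delta_\rho^\gamma .
\]
\item[(iii)] If $\bar\delta_n\to0$, the bounded Lipschitz distance between the laws of $\{(\hat\theta_\rho-\theta_\rho^*)/r_\rho\}_{\rho\in\R_n}$ and $\{\mathbb G_\rho/r_\rho\}_{\rho\in\R_n}$, under the supremum norm, tends to zero.
\end{enumerate}
\end{theorem}

If $\|M\|_1$ and $\|\Go\|_1$ are also bounded, then $\|v_\rho\|_q\asymp\|w_\rho\|_q$ for all $q\in[1,\infty]$. The orders of $r_\rho$ and $\delta_\rho$ are then observable:
\begin{equation}\label{eq:rates}
r_\rho\asymp\frac1{\sqrt n}+\tau_\rho\frac{\|u\|}m,\qquad
\delta_\rho\asymp\frac{n^{-1}+\tau_\rho\|u\|_\infty/m}{r_\rho}\le C\frac{\|u\|_\infty}{\|u\|}.
\end{equation}
In the \emph{balanced} case $\|u\|_\infty\le Cm/n$, we get $r_\rho\asymp\delta_\rho\asymp n^{-1/2}$ for all $\rho$, even if $m=n(n-1)$. With eight moments and $s_\rho\asymp r_\rho$, the bound in (ii) is then $Cn^{-1/2}$. This order cannot be improved; see the end of Appendix \ref{app:sharp}.

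\begin{remark}[Relation to Hoshino (2026)]\label{rem:source}
Theorem 4.3 of that paper takes $\rho$ fixed and assumes IID errors with more than four moments, bounded column sums, and bounded row and column counts of $\U$. Then $m\le Cn$, so $\tau_\rho\le1-c$ and $\tau_\rho u_j/m\le C/n$. Thus $r_\rho\asymp\delta_\rho\asymp n^{-1/2}$. Its identification and Hessian conditions, with the interiority used in its first-order conditions, give Assumption \ref{as:id} for large $n$. That theorem is therefore a special case of (iii) with $\R_n=\{\rho\}$.

Part (iii) also dispenses with its variance nondegeneracy condition, Assumption 4.2.6. As printed, that condition cannot hold: it involves the vectorization of a symmetric matrix, which has zero variance in antisymmetric directions.
\end{remark}

\subsection{Sharpness}

We next show that no better rate, and no weaker condition for normality, can be stated in terms of the column counts.

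\begin{theorem}[Sharpness]\label{thm:sharp}
For $n=8,12,16,\dots$, take any integers $2\le u_1,\dots,u_n\le n/4$ and any $\rho=\rho_n\in[0,\infty]$. There are SAR models with IID $\mathcal N(0,1)$ errors, $Z=(X,\Go X)$, and uncertainty sets with these column counts, that satisfy \eqref{eq:rates} and Assumptions \ref{as:basic} and \ref{as:id} with $\R_n=[0,\infty]$, and have the following properties for $a=e_1$.
\begin{enumerate}
\item[(i)] $s_\rho\asymp r_\rho$, and no subsequence of $(\hat\alpha_\rho-\alpha_\rho^*)/r_\rho$ tends to zero in probability.
\item[(ii)] Constants $\sigma_n>0$ with $(\hat\alpha_\rho-\alpha^*_\rho)/\sigma_n\overset{d}{\to}\mathcal N(0,1)$ exist if and only if $\delta_\rho\to0$.
\end{enumerate}
\end{theorem}

\begin{example}[Power-law uncertainty]
Fix $\rho<\infty$ and let $u_j=1+\lceil(n/j)^b\rceil$ with $0<b<1$, so that $m\asymp n$. In the models of Theorem \ref{thm:sharp}, the estimator is root-$n$ normal if $b<1/2$. It is normal with error of order $(\log n/n)^{1/2}$ if $b=1/2$. It is non-normal with error of order $n^{b-1}$ if $b>1/2$. Thus the size of the uncertainty set does not determine its effect.
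\end{example}

\section{Feasible Inference}

\subsection{Confidence bands for the path}

Write $S_\rho=\sum_iS_{i,\rho}$, where $S_{i,\rho}=(P_i,\tau_\rho\Lambda_i)$,
\[
P_i=\frac1nZ_i\big(Y_i,(\Go Y)_i,X_i^\top\big),\qquad \Lambda_i=\frac{Y_i^2}m\sum_{j:(j,i)\in\U}Z_jZ_j^\top .
\]
The contribution of unit $i$ and its sample counterpart are
\[
\psi_{i,\rho}=a^\top J_\rho[S_{i,\rho}-S^*_\rho/n],\qquad \hat\psi_{i,\rho}=a^\top\hat J_\rho[S_{i,\rho}-S_\rho/n].
\]
The researcher chooses a non-random pseudometric $d_{ij}\in[0,1]$ on the units. Let $K_{ij}=1-d_{ij}$ and $\kappa_n=\|K\|_\infty$. Let $K_+$ be $K$ with its negative eigenvalues set to zero, as in Gao and Ding (2023). Draw $\zeta\sim\mathcal N(0,K_+)$ independently of the data. For $\eta\in(0,1)$, let $\hat k$ be the conditional $(1-\eta)$-quantile of
\begin{equation}\label{eq:boot}
\sup_{\rho\in\R_n}\Big|\sum_i\zeta_i\hat\psi_{i,\rho}\Big|\Big/\|w_\rho\| ,
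\end{equation}
with $\hat k=\infty$ if some $\hat J_\rho$ is undefined. The band is
\[
\mathcal C_\rho=\big[a^\top\hat\theta_\rho-\hat k\|w_\rho\|,\ a^\top\hat\theta_\rho+\hat k\|w_\rho\|\big],\qquad\rho\in\R_n .
\]
For a single $\rho$, this is the normal interval with squared standard error $\hat s_\rho^2=\sum_{i,j}(K_+)_{ij}\hat\psi_{i,\rho}\hat\psi_{j,\rho}$.

\begin{assumption}[Locality]\label{as:loc}
(i) $\|G\|_\infty,\|G\|_1,\|\Go\|_1,\|M\|_1\le C_0$.
(ii) $\kappa_n\bar\delta_n^{2\gamma}\to0$ and
\[
\ell_n:=\max_{(i,j)\in\U}d_{ij}+\max_i\sum_j\big(|\Go_{ij}|+|\Go_{ji}|\big)d_{ij}\to0 .
\]
\end{assumption}

Part (i) is also assumed by Hoshino (2026). Part (ii) is additional, but by \eqref{eq:rates} it does not involve the true network. It excludes the case in which every link is uncertain.

\begin{example}[Choice of $d$]
Join two units if they share an observed or uncertain link, and let $d_{ij}=\min\{1,\mathrm{dist}(i,j)/h_n\}$ for the graph distance. Then $\ell_n\le C/h_n$, and $\kappa_n$ is at most the largest size of a ball of radius $h_n$. If the degrees are bounded, $h_n=\log\log n$ works in the balanced case and in the setting of Remark \ref{rem:source}, even when balls grow exponentially.

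If all such links lie within known groups, let $d_{ij}$ indicate that $i$ and $j$ are in different groups. Then $\ell_n=0$ and $K\succeq0$. In the balanced case with $p=2$, groups of any size $o(n)$ are allowed.
\end{example}

Let $k_n$ be the infeasible $(1-\eta)$-quantile of $\sup_{\rho\in\R_n}|a^\top\mathbb G_\rho|/\|w_\rho\|$.

\begin{theorem}[Feasible bands]\label{thm:band}
Let Assumptions \ref{as:basic}, \ref{as:id} and \ref{as:loc} hold, and suppose that $\liminf_n\sup_{\rho\in\R_n}s_\rho/r_\rho>0$.
\begin{enumerate}
\item[(i)] We have $\hat k\ge k_n-o_P(1)$, $\hat k=O_P(\kappa_n^{1/2})$, and
\[
\liminf_{n\to\infty}\Pr\big(a^\top\theta^*_\rho\in\mathcal C_\rho\text{ for all }\rho\in\R_n\big)\ge1-\eta .
\]
\item[(ii)] If $K\succeq0$ and
\begin{equation}\label{eq:het}
\sup_{\rho\in\R_n}\|w_\rho\|^{-2}\sum_{i,j}K_{ij}\,\E\psi_{i,\rho}\,\E\psi_{j,\rho}\to0,
\end{equation}
then $\hat k=k_n+o_P(1)$ and the coverage probability tends to $1-\eta$.
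\item[(iii)] Condition \eqref{eq:het} holds if $\theta_0\in\Theta$ and $\kappa_n\nu_n\to0$, where $\nu_n=n^{-1}\sum_i(\sum_j|D_{ij}|)^2$.
\end{enumerate}
\end{theorem}

With bounded groups, for example, the band has the same order of width as the infeasible one. It is asymptotically exact if the fraction of units with network errors tends to zero, however slowly.

\subsection{Conservativeness cannot be avoided}

\begin{proposition}\label{prop:imp}
Fix $\rho\in(0,\infty)$ and $a=e_1$. There are a constant $\vartheta>1$ and a class of model sequences, with bounded IID errors and groups of size seven, that satisfy the assumptions of Theorem \ref{thm:band} with $\R_n=\{\rho\}$ and have the following property. Let $\tilde s$ be any statistic with $\tilde s/s_\rho\ge1-o_P(1)$ along every sequence in the class. Then, along some sequence in the class,
\[
\tilde s/s_\rho\ge\vartheta-o_P(1)\qquad\text{and}\qquad\hat s_\rho/s_\rho=\vartheta+o_P(1).
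\]
\end{proposition}

In particular, $s_\rho$ has no ratio-consistent estimator over this class. Every valid standard error is too large along some sequence, and there it is asymptotically no smaller than $\hat s_\rho$.

\section{Conclusion}

Normality of NA-GMM does not require a small uncertainty set. It suffices that no single shock carries a fixed share of the sampling error, and this condition is necessary in the worst case. The approximation is joint along the penalty path, so the path can be reported with a confidence band when the observed and uncertain links are local.

The band covers pseudo-true values, not $\theta_0$. Inference without locality, and the behavior of the path near penalties at which the population minimizer is not unique, remain open.

\appendix
\section{Technical Appendix}

\subsection{Proof of Lemma \ref{lem:stab}}

\paragraph{Local analysis.}
Regularity gives $\nabla Q_\tau(\theta^\circ;S^\circ)=0$ and $\nabla^2Q_\tau(\theta^\circ;S^\circ)\succeq2c_0I$. Hence there is $t\in(0,c_0/2]$, depending only on the constants, such that $V\succeq c_0I/2$, the derivatives of $Q_\tau$ up to order four are bounded, and $\nabla^2Q_\tau\succeq c_0I$ on $\{\|\theta-\theta^\circ\|\le t,\ \|S-S^\circ\|\le t\}$. Since $\|\nabla Q_\tau(\theta^\circ;S)\|\le C\|S-S^\circ\|$, the minimizer $\theta(S)$ over this ball is unique and lies within $C\|S-S^\circ\|$ of $\theta^\circ$. For small $\epsilon_0$ it is interior. The implicit function theorem then gives smoothness and the derivative bounds.

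\paragraph{Global analysis.}
We claim that, for a uniformly small $\epsilon_0$ and $W\succeq0$,
\begin{equation}\label{eq:far}
Q_\tau(\theta;S)\ge Q_\tau(\theta^\circ;S)+c_0t^2/2\quad\text{if }\theta\in\Theta,\ \|\theta-\theta^\circ\|\ge t .
\end{equation}
Otherwise there is a sequence of counterexamples with $\|S-S^\circ\|\to0$. Pass to a subsequence along which $(\tau,\Omega,S^\circ,\theta^\circ,\theta)$ converges, and use the same letters for the limits. If the limit $V(\alpha)$ is invertible, continuity contradicts the quadratic growth at $S^\circ$.

Suppose it is singular. Then $\tau=1$, and $(\alpha^\circ)^2W^\circ\succeq c_0I$ forces $\alpha=0$. So $V(\alpha)\to0$ along the sequence. The criterion stays bounded and is at least $\|q\|^2/\|V\|_\op$, so $q(\theta)=0$ in the limit. At the point $\theta+x(\theta^\circ-\theta)$, the limiting moment is therefore $xq(\theta^\circ)$, and the limiting $V$ is $x^2V(\alpha^\circ)$. The limiting criterion is thus constant in $x>0$. This contradicts $\nabla^2Q_1(\theta^\circ;S^\circ)\succeq2c_0I$, and proves \eqref{eq:far}. Strong convexity on the ball, \eqref{eq:far}, and boundedness of $\Theta$ give $c_1$-regularity.

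\paragraph{The derivative.}
The first-order conditions are $V\lambda=\pi-\Pi\theta$ and $\Pi^\top\lambda+\alpha(\lambda^\top W\lambda)e_1=0$. Differentiating them gives
\begin{gather*}
V\dot\lambda+\tilde\Pi\dot\theta=\dot\pi-\dot\Pi\theta-\alpha^2\dot W\lambda,\\
\tilde\Pi^\top\dot\lambda+(\lambda^\top W\lambda)e_1e_1^\top\dot\theta=-\dot\Pi^\top\lambda-\alpha(\lambda^\top\dot W\lambda)e_1 .
\end{gather*}
Eliminating $\dot\lambda$ yields \eqref{eq:J}, where $H=\nabla^2Q_\tau/2$ is invertible. \qed

\subsection{Proof of Theorem \ref{thm:main}}

For a function $F$ of independent variables, let $F^{(k)}$ be its value when the $k$-th variable is replaced by an independent copy, and let $\Delta_kF=F-F^{(k)}$. The Doob martingale differences of $F$ are conditional expectations of the $\Delta_kF$. Burkholder's inequality therefore gives, for $1<q\le4$ and $q'=\min\{q,2\}$,
\begin{equation}\label{eq:burk}
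\|F-\E F\|_{L^q}\le C_q\Big(\sum_k\|\Delta_kF\|_{L^q}^{q'}\Big)^{1/q'}.
\end{equation}
We also use the elementary inequality $\|x\|_{2p}^2\le\|x\|_\infty^\gamma\|x\|^{2-\gamma}$ for vectors.

Let $\tilde Y=M\varepsilon$. For $w\in[0,\infty)^n$, call $\xi=(\xi_1,\dots,\xi_n)^\top$ a \emph{$w$-array} if
\[
\xi_i=f_i\tilde Y_i+f_i'(\Go\tilde Y)_i+b_i(\tilde Y_i^2-\E\tilde Y_i^2),\qquad|f_i|+|f_i'|+|b_i|\le Cw_i,
\]
with non-random coefficients. Since $\E Y_i$ is bounded, each coordinate of $(S_{i,\rho}-\E S_{i,\rho})_i$ is a $w_\rho$-array.

\begin{lemma}\label{lem:BE}
Let Assumption \ref{as:basic} hold. Let $\xi$ be a $w$-array, $F=\sum_i\xi_i$, $s^2=\Var F$, and $v=N^\top w$.

(i) $\|\Delta_k\xi_i\|_{L^{2p}}\le Cw_iN_{ik}$, $\|\Delta_kF\|_{L^{2p}}\le Cv_k$, and $\|F\|_{L^{2p}}\le C\|v\|$.

(ii) If $s>0$, there are variables $\Gamma_k$ with $\|\Gamma_k\|_{L^{2p}}\le Cv_k$ such that, for every bounded function $R$ of $\varepsilon$,
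\[
\sup_z|\Pr(F+R\le sz)-\Phi(z)|\le\frac C{s^2}\Big(\|v\|_\infty^\gamma\|v\|^{2-\gamma}+\sum_k\E|\Gamma_k\Delta_kR|\Big)+\frac{\E|R|}s .
\]
\end{lemma}

\begin{proof}
(i) Minkowski's inequality gives $\|\tilde Y_i\|_{L^{4p}}\le C$. If $\varepsilon_k'$ is the independent copy, then $\Delta_k(\tilde Y_i^2)=M_{ik}(\varepsilon_k-\varepsilon_k')(\tilde Y_i+\tilde Y_i^{(k)})$. The first bound follows from the Cauchy--Schwarz inequality, the second by summation, and the third from \eqref{eq:burk}.

(ii) We use the following result of Zhang (2022, Corollary 4.3 in the arXiv version). Take an exchangeable pair with first member $\varepsilon$. Let $F_0,R_0$ be functions of $\varepsilon$ with $\E F_0=0$ and $\E F_0^2=1$, and let $\Delta F_0,\Delta R_0$ be their differences across the pair. If $\Gamma$ is an antisymmetric function of the pair with $\E[\Gamma\mid\varepsilon]=F_0/n$, then $\sup_z|\Pr(F_0+R_0\le z)-\Phi(z)|$ is at most
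\[
\E\Big|1-\frac n2\E[\Gamma\Delta F_0\mid\varepsilon]\Big|+n\E\Big|\E\big[|\Gamma|\Delta F_0\mid\varepsilon\big]\Big|+\frac{3n}2\E|\Gamma\Delta R_0|+\E|R_0| .
\]

Write $F=l^\top\varepsilon+\varepsilon^\top B\varepsilon-\E\varepsilon^\top B\varepsilon$, where $B=M^\top\diag(b)M$. Because $\|M\|_\infty\le C$,
\begin{equation}\label{eq:row}
|l_k|+\sum_j|B_{kj}|\le Cv_k .
\end{equation}
Put $U_k=\sum_{j\ne k}B_{kj}\varepsilon_j$ and
\[
\Gamma_k=(\varepsilon_k-\varepsilon_k')(l_k+U_k)+B_{kk}\big(\varepsilon_k^2-(\varepsilon_k')^2\big),
\quad\text{so that}\quad \Delta_kF=\Gamma_k+(\varepsilon_k-\varepsilon_k')U_k .
\]
Then $\|\Gamma_k\|_{L^{2p}}\le Cv_k$ and $\sum_k\E[\Gamma_k\mid\varepsilon]=F$. Form the pair by resampling a uniformly chosen coordinate $k$, and take $\Gamma=\Gamma_k/s$, $F_0=F/s$, $R_0=R/s$. Let
\[
T_1=\sum_k\Gamma_k\Delta_kF,\qquad T_2=\sum_k|\Gamma_k|\Delta_kF .
\]
Swapping $\varepsilon_k$ and $\varepsilon_k'$ shows that $\E T_1=2s^2$ and $\E T_2=0$. By Jensen's inequality, it remains to prove $\|T_h-\E T_h\|_{L^p}\le C\|v\|_{2p}^2$ for $h=1,2$.

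Regard $T_h$ as a function of the independent pairs $(\varepsilon_j,\varepsilon_j')$ and resample the $j$-th pair. The $j$-th summand changes by at most $Cv_j^2$ in $L^p$. For $k\neq j$, both $\Gamma_k$ and $\Delta_kF$ change by at most $C|B_{kj}|$ in $L^{2p}$. So the $k$-th summand changes by at most $C|B_{kj}|v_k$ in $L^p$. By H\"older's inequality and \eqref{eq:row},
\[
\Big(\sum_k|B_{kj}|v_k\Big)^p\le Cv_j^{p-1}\sum_k|B_{kj}|v_k^p\le C\sum_k|B_{kj}|\big(v_k^{2p-1}+v_j^{2p-1}\big).
\]
Since $B$ is symmetric, the sum of the right side over $j$ is at most $C\sum_kv_k^{2p}$. Now apply \eqref{eq:burk} with $q=p$.
\end{proof}

\paragraph{Reduction to a single vector.}
Let $\tau_-$ and $\tau_+$ be the infimum and supremum of $\tau_\rho$ over $\R_n$, and let $w_\pm,r_\pm$ be the corresponding values of $w_\rho,r_\rho$. Define the vector of fixed dimension
\[
T=\Big(\frac{P-\E P}{r_-},\ \frac{\tau_+(\Lambda-\E\Lambda)}{r_+}\Big).
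\]
Its coordinates are sums of $\bar w$-arrays, where $\bar w=w_-/r_-+w_+/r_+$. As $N\ge I$ entrywise,
\begin{equation}\label{eq:wbar}
\|\bar w\|\le\|N^\top\bar w\|\le2,\qquad\|\bar w\|_\infty\le\|N^\top\bar w\|_\infty\le2\bar\delta_n .
\end{equation}
Hence $\E\|T\|^2\le C$. We have $x_\rho:=S_\rho-S^*_\rho=r_\rho A_\rho T$, where $A_\rho$ multiplies the two blocks by $r_-/r_\rho$ and $\tau_\rho r_+/(\tau_+r_\rho)$, with $0/0=0$. Both factors lie in $[0,1]$, because $r_\rho$ is nondecreasing and $r_\rho/\tau_\rho$ is nonincreasing in $\tau_\rho$. Finally, $\|v_\rho\|_1\le2\|N\|_\infty\le C$ and $r_\rho^2\le\|v_\rho\|_1\|v_\rho\|_\infty$, so
\begin{equation}\label{eq:rdelta}
r_\rho\le C\delta_\rho\le C\delta_\rho^\gamma .
\end{equation}

\paragraph{Part (i).}
For every outcome,
\begin{equation}\label{eq:lin}
\|\hat\theta_\rho-\theta_\rho^*\|\le C\|x_\rho\|,\qquad\|\hat\theta_\rho-\theta_\rho^*-J_\rho[x_\rho]\|\le C\|x_\rho\|^2 .
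\end{equation}
This follows from Lemma \ref{lem:stab} if $\|x_\rho\|\le\epsilon_0$, and from the boundedness of $\Theta$ and $J_\rho$ otherwise. Now use $\|x_\rho\|\le r_\rho\|T\|$.

\paragraph{Part (ii).}
Drop the index $\rho$. Let $F=a^\top J[x]$, $y=\min\{\|x\|,1\}$, and $R=Cy^2$ with the constant of \eqref{eq:lin}. Outside the event $\|x\|>1$, whose probability is at most $Cr^2$,
\[
F-R\le a^\top(\hat\theta-\theta^*)\le F+R .
\]
We apply Lemma \ref{lem:BE}(ii) to $\pm R$. We have $\E R\le Cr^2$ and $|\Delta_kR|\le C(y+y^{(k)})\|\Delta_kx\|$. The exponent conjugate to $p$ is $2/\gamma\ge2$, and $\|y\|_{L^{2/\gamma}}\le(\E\|x\|^2)^{\gamma/2}\le Cr^\gamma$. H\"older's inequality gives $\E|\Gamma_k\Delta_kR|\le Cv_k^2r^\gamma$. The total error is thus at most
\[
C\big\{(r/s)^2(\delta^\gamma+r^\gamma)+r^2/s+r^2\big\}.
\]
The claim follows from $s\le Cr$ and \eqref{eq:rdelta}.

\paragraph{Part (iii).}
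Take any subsequence along which $\Sigma_n=\Var T$ converges, say to $\Sigma$. A linear combination of $T$ with zero limiting variance tends to zero. One with positive limiting variance is asymptotically normal, by \eqref{eq:wbar} and Lemma \ref{lem:BE}(ii) with $R=0$. Thus $T\overset d\to\mathcal N(0,\Sigma)$. Since $\Sigma_n$ is bounded, the bounded Lipschitz distance between $T$ and $\mathcal N(0,\Sigma_n)$ tends to zero along the full sequence. The linear maps $T\mapsto(J_\rho[A_\rho T])_{\rho\in\R_n}$ are uniformly Lipschitz. By \eqref{eq:rdelta} and \eqref{eq:lin}, the normalized remainder is at most $C\bar\delta_n\|T\|^2=o_P(1)$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\paragraph{The design.}
Order the units by decreasing $u_j$ and assign them alternately to types 1 and 2. Since $\|u\|_\infty\le n/4\le m/8$, the counts of each type sum to at least $7m/16$. Split each type into $n/4$ leader--follower pairs. A leader of type $k$ has $X_i=e_k\in\mathbb R^2$ and zero rows in $G$ and $\Go$. A follower has $X_i=0$ and a single link, to its leader, with observed weight 1 and true weight $1+(-1)^k\chi$. Here $\chi>0$ is a small absolute constant. Take
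\[
\theta_0=(1/2,1,1)^\top,\qquad\Omega=I,\qquad\Theta=[-1,1]\times[-3,3]^2 .
\]

For $j$ of type $k$, put $(i,j)$ in $\U$ for $\lceil u_j/2\rceil$ followers and $\lfloor u_j/2\rfloor$ leaders $i\ne j$ of type $k$. If $j$ is a leader, include its own follower. This is possible since $\lceil u_j/2\rceil\le n/4-1$.

Each $Z_i$ is a coordinate vector in $\mathbb R^4$ and $\E Y_j^2\ge1$. So $\Lambda$ is diagonal and $\E\Lambda\succeq\frac7{48}I$. The matrix $\E\Pi$ is fixed and has full column rank, and $\|\E q(\theta_0)\|\le C\chi$. For small $\chi$, Remark \ref{rem:prim} gives Assumption \ref{as:id} on $[0,\infty]$ and $|\alpha^*_\rho-1/2|\le C\chi$. Assumption \ref{as:basic} and \eqref{eq:rates} hold because $M=I+G/2$. We now drop the index $\rho$.

\paragraph{The first-order condition.}
Let $nx_k$ and $ny_k$ be the sums of the outcomes of type-$k$ leaders and followers. Let $\omega=1-\tau$ and $W_k=\tau m^{-1}\sum_{j\text{ of type }k}\lceil u_j/2\rceil Y_j^2$. With probability tending to one, the choice $\beta_k=4x_k$ is feasible and sets the leader moments to zero. Then $\hat\alpha$ minimizes
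\[
f(\alpha)=\sum_{k=1}^2\frac{\varphi_k^2}{V_k},\qquad\varphi_k=y_k-\alpha x_k,\quad V_k=\omega+\alpha^2W_k .
\]
Direct calculation gives
\begin{equation}\label{eq:foc}
f'=-2\sum_k\varphi_kh_k,\qquad h_k=\frac{\omega x_k+\alpha W_ky_k}{V_k^2},\qquad
\frac{\partial h_k}{\partial W_k}=-\frac{\alpha\{\omega(2\alpha x_k-y_k)+\alpha^2W_ky_k\}}{V_k^3}.
\end{equation}
At the population values, $x_k=1/4$ and $y_k=(1+(-1)^k\chi)/8$. For small $\chi$, each of $V_k$, $h_k$, $-\partial h_k/\partial W_k$ and $f''$ is bounded above and away from zero. From $\varphi_2-\varphi_1=\chi/4$ and $\sum_k\varphi_kh_k=0$, we get $|\varphi_k|\asymp\chi$. Implicit differentiation now gives
\begin{equation}\label{eq:der}
\Big|\frac{\partial\alpha}{\partial W_k}\Big|=\frac{2|\varphi_k\,\partial h_k/\partial W_k|}{f''}\asymp\chi,\qquad
\frac{\partial\alpha}{\partial y_k}=\frac{2h_k+O(\chi)}{f''}\asymp1 .
\end{equation}
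Fix $\chi$ from here on.

\paragraph{The linear term.}
Write $F=e_1^\top J[S-S^*]=l^\top\varepsilon+\varepsilon^\top B\varepsilon-\tr B$, with $B=M^\top\diag(b)M$. By \eqref{eq:der}, $|b_j|\asymp\tau u_j/m$. Since $\|M^{-1}\|_\op\le2$,
\[
\|B\|\ge c\tau\|u\|/m,\qquad\|B\|_\op\ge c\tau\|u\|_\infty/m .
\]
Gaussianity gives $s^2=\|l\|^2+2\|B\|^2$, so $s\ge c\tau\|u\|/m$. The part of $F$ that comes from $P$ puts weight of order $1/n$ on each follower's error, so also $s\ge cn^{-1/2}-C\tau\|u\|/m$. Together these give $s\asymp r$. If $\delta\to0$, normality follows from Theorem \ref{thm:main}(ii). For the remaining claims it suffices to consider two kinds of subsequences.

\paragraph{Subsequences with $r\to0$.}
Here $(\hat\alpha-\alpha^*)/r=F/r+o_P(1)$. All moments of the Gaussian quadratic polynomial $F/r$ are bounded. So every weak limit has positive variance, which gives (i). If also $\delta$ is bounded away from zero, then so is $\|B\|_\op/r$, by \eqref{eq:rates}. The fourth cumulant of $F$ is $48(\tr B^4+l^\top B^2l)\ge48\|B\|_\op^4$. Every weak limit is therefore nondegenerate and non-normal. By the convergence of types theorem, no other scaling gives a normal limit.

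\paragraph{Subsequences with $r$ bounded away from zero.}
Here $\tau$ and $\|u\|/m$ are bounded away from zero. Since $\|u\|^2\le mn/4$, we have $m=O(n)$, so each $W_k$ is bounded away from zero with probability tending to one. The variables $W_1,W_2$ are independent and have bounded fourth moments. By the argument used for $\|B\|$, $\Var(W_1+W_2)$ is bounded away from zero. Pass to a further subsequence on which the population quantities converge and $(W_1,W_2)$ converges in law. The limits of $W_1,W_2$ are independent and positive, and at least one is nondegenerate.

Suppose that $\hat\alpha-\alpha^*\to0$ in probability. Then \eqref{eq:foc} gives $\varphi_1h_1(W_1)+\varphi_2h_2(W_2)=0$ almost surely in the limit, with nonzero constants $\varphi_k$. Independence forces each term to be constant. Each $h_k$ is strictly decreasing in $W_k$, so both limits are degenerate, a contradiction. This gives (i), as $r\le C$. Finally, $|\hat\alpha-\alpha^*|\le2$, so a normal limit would require $\sigma_n\to0$ and hence $\hat\alpha-\alpha^*\to0$ in probability. We have just excluded this. \qed

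\medskip
If the errors in this design are uniform on $\{-1,1\}$ and $\rho>0$, then $\hat\beta_1-1$ is an average of $n/4$ random signs. It has an atom of size at least $cn^{-1/2}$. So the order $n^{-1/2}$ in the balanced case of Theorem \ref{thm:main}(ii) cannot be improved.

\subsection{Proof of Theorem \ref{thm:band}}

\begin{lemma}\label{lem:hac}
Under Assumptions \ref{as:basic} and \ref{as:loc}(i), every $w$-array satisfies $\|\Var\xi\|_\op\le C\|w\|_\infty^2$ and
\[
\E\Big|\xi^\top K\xi-\Var\sum_i\xi_i\Big|\le C\ell_n\|w\|^2+C\kappa_n^{1/2}\|w\|_\infty^\gamma\|w\|^{2-\gamma}.
\]
\end{lemma}

\begin{proof}
Call a matrix $A$ \emph{local} if $\|A\|_1,\|A\|_\infty\le C$ and $\max_i\sum_j(|A_{ij}|+|A_{ji}|)d_{ij}\le C\ell_n$. Sums and transposes of local matrices are local. So are products, by the triangle inequality for $d$. Both $\Go$ and $G$ are local, since they agree outside $\U$.

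To treat $M$, we use a commutator argument in the spirit of Combes and Thomas (1973). Fix $i$ and put $\Upsilon=\diag(d_{i1},\dots,d_{in})$. Then
\[
M\Upsilon-\Upsilon M=\alpha_0M(G\Upsilon-\Upsilon G)M,\qquad|(G\Upsilon-\Upsilon G)_{jk}|\le|G_{jk}|d_{jk}.
\]
Row $i$ of $M\Upsilon-\Upsilon M$ is $(M_{ij}d_{ij})_j$. Taking $\|\cdot\|_\infty$ gives $\sum_j|M_{ij}|d_{ij}\le C\ell_n$. The same argument applies to $M^\top$. Hence $M$, $N$ and $NN^\top$ are local.

Orthogonality of martingale differences and Lemma \ref{lem:BE}(i) give $|\Cov(\xi_i,\xi_j)|\le Cw_iw_j(NN^\top)_{ij}$. This proves the first claim. It also gives
\[
\Big|\E\xi^\top K\xi-\Var\sum_i\xi_i\Big|\le C\sum_{i,j}d_{ij}(w_i^2+w_j^2)(NN^\top)_{ij}\le C\ell_n\|w\|^2 .
\]

Next, $(K\xi)_i$ is the sum of a $(K_{ij}w_j)_j$-array. Hence $\|(K\xi)_i\|_{L^{2p}}\le Cz_i$, where $z_i^2=\sum_jK_{ij}w_j^2$. From $\Delta_k(\xi^\top K\xi)=(\Delta_k\xi)^\top K(\xi+\xi^{(k)})$, we obtain
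\[
\|\Delta_k(\xi^\top K\xi)\|_{L^p}\le C\sum_iN_{ik}w_iz_i .
\]
The Schur test gives $\|N^\top\|_p\le C$ and $\|K\|_p\le\kappa_n$. Therefore \eqref{eq:burk} yields
\[
\|\xi^\top K\xi-\E\xi^\top K\xi\|_{L^p}\le C\|w\|_{2p}\|z\|_{2p}\le C\kappa_n^{1/2}\|w\|_{2p}^2 .\qedhere
\]
\end{proof}

\paragraph{Step 1: the limit of the statistic.}
Since $\kappa_n\ge1$, we have $\bar\delta_n\to0$. Also $\kappa_n\bar\delta_n^2\to0$ and $r_\rho\asymp\|w_\rho\|$. Define vectors $L_\rho$ by $L_\rho^\top x=(r_\rho/\|w_\rho\|)\,a^\top J_\rho[A_\rho x]$, and the seminorm $|x|_n=\sup_{\rho\in\R_n}|L_\rho^\top x|\le C\|x\|$. By \eqref{eq:lin},
\[
\sup_{\rho\in\R_n}|a^\top(\hat\theta_\rho-\theta_\rho^*)|/\|w_\rho\|=|T|_n+o_P(1).
\]
By the Arzel\`a--Ascoli theorem, it suffices to work along subsequences on which $\Sigma_n\to\Sigma$ and $|\cdot|_n$ converges locally uniformly to a seminorm $|\cdot|_*$. Then $|T|_n\overset d\to|T_*|_*$, where $T_*\sim\mathcal N(0,\Sigma)$. This limit is not identically zero, by the condition on $s_\rho/r_\rho$. In polar coordinates it is a chi variable times an independent, almost surely positive factor. Its distribution function is thus continuous and strictly increasing on $[0,\infty)$, and $k_n$ converges to its $(1-\eta)$-quantile $k_*$. The coverage claims now follow from the claims about $\hat k$.

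\paragraph{Step 2: removing estimated quantities.}
Let $\mathbf t$ be the matrix with rows
\[
t_i=\Big(\frac{P_i-\E P/n}{r_-},\ \frac{\tau_+(\Lambda_i-\E\Lambda/n)}{r_+}\Big).
\]
Then $\sum_it_i=T$ and $\E\|\mathbf t\|^2\le C\|\bar w\|^2\le C$. Define $\hat L_\rho$ as $L_\rho$ with $\hat J_\rho$ in place of $J_\rho$. By Lemma \ref{lem:stab} and \eqref{eq:rdelta}, all $\hat L_\rho$ exist with probability tending to one, and $\sup_\rho\|\hat L_\rho-L_\rho\|=O_P(\bar\delta_n)$.

The statistic \eqref{eq:boot} equals $\sup_\rho|\hat L_\rho^\top(\mathbf t^\top\zeta-\bar\zeta T)|$, where $\bar\zeta=n^{-1}\sum_i\zeta_i$. Since $\|K_+\|_\op\le\kappa_n$,
\[
\E\big[\|\mathbf t^\top\zeta\|^2\mid Y\big]=O_P(\kappa_n),\qquad\E\bar\zeta^2\le\kappa_n/n\le\kappa_n\bar\delta_n^2 .
\]
So the conditional mean absolute difference between \eqref{eq:boot} and $|\mathbf t^\top\zeta|_n$ is $O_P(\kappa_n^{1/2}\bar\delta_n)=o_P(1)$. It also follows that $\hat k=O_P(\kappa_n^{1/2})$.

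\paragraph{Step 3: part (i).}
Write $\mathbf t=\Xi+\E\mathbf t$. The columns of $\Xi$ are $\bar w$-arrays. Lemma \ref{lem:hac}, \eqref{eq:wbar} and polarization give $\Xi^\top K\Xi=\Sigma+o_P(1)$. Let $\mathsf P$ be the orthogonal projection onto the columns of $K_+^{1/2}\E\mathbf t$. It is non-random and has bounded rank, so Lemma \ref{lem:hac} gives $\E\|\mathsf PK_+^{1/2}\Xi\|^2\le C\kappa_n\bar\delta_n^2\to0$. Therefore
\[
\mathbf t^\top K_+\mathbf t\succeq\mathbf t^\top K_+^{1/2}(I-\mathsf P)K_+^{1/2}\mathbf t=\Xi^\top K_+\Xi-o_P(1)\succeq\Sigma-o_P(1),
\]
where the last step uses $K_+\succeq K$. Thus $\mathbf t^\top K_+\mathbf t+\epsilon_nI\succeq\Sigma$ for some nonnegative $\epsilon_n=o_P(1)$ that depends only on the data.

Let $g$ be an independent standard normal vector. By Anderson's (1955) inequality, increasing the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set. Hence, for all $x$,
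\[
\Pr\big(|\mathbf t^\top\zeta+\epsilon_n^{1/2}g|_n\le x\mid Y\big)\le\Pr(|T_*|_n\le x).
\]
For $x<k_*$, the right side has a limit below $1-\eta$. With Step 2, this gives $\hat k\ge k_*-o_P(1)$.

\paragraph{Step 4: part (ii).}
Now $K_+=K$, so the conditional covariance of the Gaussian vector $\Xi^\top\zeta$ is $\Sigma+o_P(1)$. Let $\bar\Sigma=(\E\mathbf t)^\top K\E\mathbf t$. Condition \eqref{eq:het} says that $\sup_\rho\|\bar\Sigma^{1/2}L_\rho\|\to0$. The variable $|(\E\mathbf t)^\top\zeta|_n$ has the law of $|\bar\Sigma^{1/2}g|_n\le o(1)\|g\|$. Hence the conditional law of \eqref{eq:boot} converges in probability to that of $|T_*|_*$, and $\hat k=k_*+o_P(1)$.

\paragraph{Step 5: part (iii).}
Evaluate $Q_\tau,V,\lambda$ at $S^*_\rho$. We have $\E q(\theta_0)=\alpha_0n^{-1}Z^\top D\,\E Y$, so $\|\E q(\theta_0)\|^2\le C\alpha_0^2\nu_n$. Since $\alpha_0$ and $\alpha^*_\rho$ are bounded, $V(\alpha_0)\succeq c\alpha_0^2V(\alpha_\rho^*)\succeq c\alpha_0^2I$. Thus $Q_\tau(\theta_0)\le C\nu_n$, including when $\alpha_0=0$. Regularity and $Q_\tau(\theta_\rho^*)=\lambda^\top V\lambda$ give
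\[
\|\theta^*_\rho-\theta_0\|^2+\|\lambda\|^2\le C\nu_n .
\]
By \eqref{eq:J} and $\E q(\theta^*_\rho)=V\lambda$,
\[
|\E\psi_{i,\rho}|\le C(w_\rho)_i\|\lambda\|+\frac Cn\Big(\|\theta_\rho^*-\theta_0\|+\sum_j|D_{ij}|\Big).
\]
Hence $\sum_i(\E\psi_{i,\rho})^2\le C\nu_n\|w_\rho\|^2$, and the left side of \eqref{eq:het} is at most $C\kappa_n\nu_n$ in absolute value. \qed

\subsection{Proof of Proposition \ref{prop:imp}}

Let $n=7g$, and let the errors be uniform on $\{-1,1\}$. Each of the $g$ groups has one leader--follower pair of each type, with covariates, links, $\theta_0$, $\Omega$ and $\Theta$ as in Appendix \ref{app:sharp}. It also has three units $o,i,j$ with zero covariates and no observed links. The uncertain pairs are the two follower--leader links, the link from the type-1 follower to $o$, and $(o,i),(o,j)$. Each group carries a sign $\varsigma\in\{-1,1\}$. Consider two families of models:
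\[
\text{A: }(G_{oi},G_{oj})=(1,\varsigma),\qquad\text{B: }(G_{oi},G_{oj})=(1+\varsigma,0).
\]
All other links involving $o,i,j$ are zero. The class consists of all sequences from either family, and $d$ indicates different groups.

Here $\tau\in(0,1)$ is constant. For small $\chi$, Remark \ref{rem:prim} gives Assumption \ref{as:id} uniformly in the signs. The derivation of \eqref{eq:der} applies with $1/7$ in place of $1/4$, where $W_1$ now includes the terms $\tau Y_o^2/m$. In particular, $s_\rho\asymp r_\rho\asymp n^{-1/2}$ and $\partial\alpha/\partial W_1\ne0$.

We have
\[
Y_o=\tfrac12\varepsilon_i+\tfrac12\varsigma\varepsilon_j+\varepsilon_o\ \text{ in A},\qquad
Y_o=\tfrac12\varepsilon_i+\tfrac12\varsigma\varepsilon_i+\varepsilon_o\ \text{ in B}.
\]
If the signs are drawn independently and uniformly, both $(\varepsilon_i,\varepsilon_j,\varsigma\varepsilon_j)$ and $(\varepsilon_i,\varepsilon_j,\varsigma\varepsilon_i)$ are uniform on $\{-1,1\}^3$. The two mixtures therefore give the same law to the data. Let $\bar S$ be the mean of $S_\rho$ under this law, and let $\bar J$ be \eqref{eq:J} at $\bar S$. Then $e_1^\top\bar J[S_\rho]$ is an average of $g$ IID group terms, whose variance $\sigma_A^2$ does not depend on $g$.

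In family A, the law of a group's contribution to $S_\rho$ does not depend on its sign. So $S_\rho^*=\bar S$ and $gs_\rho^2=\sigma_A^2$. Moreover, the means of the unit contributions $\psi$ sum to zero in each group. Thus \eqref{eq:het} holds, and $\sqrt g\,\hat s_\rho\to\sigma_A$ in probability.

In family B, $\E[Y_o^2\mid\varsigma]=(3+\varsigma)/2$, so the conditional mean of a group term depends on $\varsigma$. The average $\sigma_B^2$ of its two conditional variances therefore satisfies $0<\sigma_B^2<\sigma_A^2$. Along sign vectors whose average tends to zero, $S_\rho^*\to\bar S$ and $gs_\rho^2\to\sigma_B^2$. Put $\vartheta=\sigma_A/\sigma_B$.

The hypothesis on $\tilde s$ and the limit for $\hat s_\rho$ hold along every sequence in family A, hence uniformly in the signs. So for some $\epsilon_g\to0$, the event
\[
\sqrt g\,\tilde s\ge\sigma_A-\epsilon_g,\qquad|\sqrt g\,\hat s_\rho-\sigma_A|\le\epsilon_g
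\]
has probability tending to one under the common mixture. View this mixture as coming from family B. The average sign is at most $g^{-1/3}$ in absolute value with probability tending to one. Hence there are sign vectors with this property under which the event has probability tending to one. They give the required sequence. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the American Mathematical Society} 6, 170--176.

Combes, J. M. and L. Thomas (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Communications in Mathematical Physics} 34, 251--270.

Gao, M. and P. Ding (2023). Causal inference in network experiments: Regression-based analysis and design-based properties. arXiv:2309.07476.

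Hall, A. R. and A. Inoue (2003). The large sample behaviour of the generalized method of moments estimator in misspecified models. \emph{Journal of Econometrics} 114, 361--394.

Hoshino, T. (2026). Network-adjusted GMM estimation under network uncertainty. arXiv:2607.10613.

Jiang, W., Y. Wang, Z. Wu and X. Xu (2025). Limit theorems for network data without metric structure. arXiv:2511.17928.

Kelejian, H. H. and I. R. Prucha (2001). On the asymptotic distribution of the Moran I test statistic with applications. \emph{Journal of Econometrics} 104, 219--257.

Kojevnikov, D. (2021). The bootstrap for network dependent processes. arXiv:2101.12312.

Kojevnikov, D., V. Marmer and K. Song (2021). Limit theorems for network dependent random variables. \emph{Journal of Econometrics} 222, 882--908.

Lee, L.-F., C. Yang and J. Yu (2023). QML and efficient GMM estimation of spatial autoregressive models with dominant (popular) units. \emph{Journal of Business \& Economic Statistics} 41, 550--562.

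Pesaran, M. H. and C. F. Yang (2021). Estimation and inference in spatial models with dominant units. \emph{Journal of Econometrics} 221, 591--615.

Privault, N. and G. Serafin (2022). Berry--Esseen bounds for functionals of independent random variables. \emph{Electronic Journal of Probability} 27. arXiv:2010.04387.

Yap, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.

Zhang, Z.-S. (2022). Berry--Esseen bounds for generalized $U$-statistics. \emph{Electronic Journal of Probability} 27. arXiv:2104.03479.

\endgroup
\end{document}
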